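\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof for Non-adaptive Learning of Random Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Austhof, Reyzin and Tani proved that a sufficiently sparse Erd\H{o}s-R\'enyi $k$-uniform hypergraph can be learned from one batch of hyperedge-detection queries, with query complexity and decoding time nearly linear in the expected number $\bar m$ of hyperedges. We give a self-contained proof of their theorem that consists of one expectation computation and one pigeonhole argument. It uses no set of typical instances, no multiplicity test, and no theorem from group testing. It also gives more: on $n$ vertices, both costs are $O(k^2\bar m\log \bar m\log n)$, the success probability is at least $1-1/\bar m$, and the assumption $\bar m=o(n^{k/(k-1)})$ is not needed.
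\end{abstract}

\section{INTRODUCTION}

A hyperedge-detection query names a set of vertices of a hidden hypergraph, and its answer says whether some hyperedge lies inside that set. A \emph{non-adaptive} learner must choose all of its queries before seeing any answer. In the worst case this is expensive: graphs with $n$ vertices and $m$ edges already require $\Omega(\min\{m^2\log n,n^2\})$ queries~\cite{AB19}.

Random instances are much easier. Li, Fresacher and Scarlett~\cite{LFS19} learned Erd\H{o}s-R\'enyi graphs with query complexity and decoding time nearly linear in the number of edges, and Austhof, Reyzin and Tani~\cite{ART25} did the same for $k$-uniform hypergraphs. The purpose of this paper is to give a simpler proof of the latter result.

\subsection{Background and Related Work}

\paragraph{Group Testing with Fast Decoding.} The \texttt{GROTESQUE} scheme of Cai et al.~\cite{CJBJ17} draws random \emph{bundles} of items. A \emph{multiplicity test} selects the bundles with exactly one defective item, and a \emph{location test} names that item. The singleton-only form of \texttt{SAFFRON}, due to Lee, Pedarsani and Ramchandran~\cite{LPR15} (see also \cite[Section~5.4.1]{AJS19}), does both jobs at once by testing the bits of the items' names together with their complements. Cheraghchi and Ribeiro~\cite{CR19} separate several defective items with a disjunct matrix and then read each one with bit tests.

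\paragraph{Learning Random Hypergraphs.} The closest work is~\cite{ART25}, which adapts \texttt{GROTESQUE} following~\cite{LFS19}. Its proof has four parts. Concentration of the number of hyperedges and of the maximum degree restricts attention to typical instances. On these, every hyperedge is shown to be alone in some bundle. A statistical multiplicity test is analyzed through a gap between detection probabilities and Hoeffding's inequality. Finally, complementing the queries turns the location of a lone hyperedge into a group testing problem, which is solved by the theorem of~\cite{CR19}.

Later work takes a different route, based on hierarchical splitting. For graphs, Ta and Scarlett~\cite{TS25} and Ta~\cite{Ta26} use $O(\bar m\log n)$ queries, the latter with $O(\bar m\log n)$ decoding time, which is better than our bound at $k=2$. For every fixed $k$, Pham and Ta~\cite{PT26} use $O(\bar m\log n)$ queries, but their bound on decoding time is $\bar m^{2-1/k}$ up to logarithmic factors. These results do not imply the theorem of~\cite{ART25} for $k\ge3$, and we know of no earlier proof of it besides the original.

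\subsection{Our Results}

Theorem~1 of~\cite{ART25} concerns constant $k$ and hyperedge probability $q=\Theta(n^{-k(1-\theta)})$, where $\theta\in(0,1)$ and $\bar m=o(n^{k/(k-1)})$. It asserts the existence of a non-adaptive algorithm with success probability $\Omega(1)$ whose query complexity and decoding time are, respectively,
\[
O(k\bar m\log^2\bar m+k^2\bar m\log\bar m\log^2 n)
\qquad\text{and}\qquad
O(k\bar m\log^2\bar m+k^3\bar m\log\bar m\log^2 n).
\]
In Section~\ref{sec:algorithm} we prove the following stronger statement.

\begin{theorem}\label{thm:main}
Let $G$ be drawn from $G^{(k)}(n,q)$, and suppose that $\bar m=q\binom nk\ge2$ and
\begin{equation}\label{eq:sparsity}
q\le 4^{-k},\qquad 4\ln\bar m\le \bar m^{1/k}.
\end{equation}
Then Algorithm~\ref{alg:main} recovers $G$ with probability at least $1-1/\bar m$. It always uses $O(k^2\bar m\log\bar m\log n)$ non-adaptive queries and $O(k^2\bar m\log\bar m\log n)$ decoding time. The implied constants are absolute.
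\end{theorem}

The algorithm is assembled from known ideas. Bundles come from~\cite{CJBJ17,LFS19,ART25}, locating a hyperedge by deleting vertices from~\cite{ART25}, and complementary bit tests from~\cite{LPR15}. We separate the vertices of a hyperedge by a random coloring, as in color-coding~\cite{AYZ95}. This plays the role of the disjunct matrix in~\cite{CR19}, and perfect hashing was used for hypergraph learning in~\cite{ABM18}.

The simplification comes from two observations. First, the probability of missing a hyperedge can be averaged directly over $G$, which makes typical instances unnecessary. Second, since all hyperedges have exactly $k$ vertices, bit tests that succeed in $k$ different colors certify a hyperedge, whatever else the bundle contains. This makes the multiplicity test unnecessary. The proof invokes none of the results cited above.

\section{PRELIMINARIES}

\paragraph{Erd\H{o}s-R\'enyi Hypergraphs.} Let $k\ge2$ and $|V|=n$. In the model $G^{(k)}(n,q)$, the hypergraph $G=(V,E)$ has each $k$-subset of $V$ as a hyperedge independently with probability $q$. We put $\ell=\lceil\log_2 n\rceil$, identify the vertices with distinct words in $\{0,1\}^\ell$, and write $v_j$ for the $j$-th bit of $v$. We also write $[t]=\{1,\dots,t\}$.

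\paragraph{Problem Setup.} A query $S\subseteq V$ is \emph{positive} if $h\subseteq S$ for some $h\in E$, and \emph{negative} otherwise. The learner knows $n$, $k$ and $q$. As in~\cite{ART25}, the success probability refers to both $G$ and the learner's random choices. Decoding time is the time needed, on a word RAM, to compute the list of hyperedges from the answers.

\paragraph{Sparsity Level.} For constant $k$, the hypotheses of Theorem~\ref{thm:main} hold for all large $n$ whenever $q\to0$ and $\bar m\to\infty$. In particular they hold when $q=\Theta(n^{-k(1-\theta)})$, for every $\theta\in(0,1)$. Theorem~\ref{thm:main} therefore covers the whole range of~\cite{ART25}.

\section{THE \texttt{HYPERGRAPH-SAFFRON} ALGORITHM}\label{sec:algorithm}

A \emph{colored bundle} is a pair $(B,c)$ with $B\subseteq V$ and $c:V\to[k^2]$. Its queries are the $2k^2\ell$ sets
\[
Q(a,j,\beta)=B\setminus\{v : c(v)=a \text{ and } v_j=\beta\},
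\qquad a\in[k^2],\ j\in[\ell],\ \beta\in\{0,1\}.
\]

\begin{definition}
A color $a$ \emph{spells} the word $x\in\{0,1\}^\ell$ if, for every $j\in[\ell]$, the query $Q(a,j,x_j)$ is negative and the query $Q(a,j,1-x_j)$ is positive. Each color spells at most one word. If exactly $k$ colors spell a word, the colored bundle \emph{reports} the set of these words. Otherwise it reports nothing.
\end{definition}

\begin{algorithm}[H]
\caption{\texttt{HYPERGRAPH-SAFFRON}}\label{alg:main}
\begin{algorithmic}
\State \textbf{Input:} The parameters $n,k,q$ and query access to $G$.
\State \textbf{Output:} An estimate $\hat E$ of $E$.\vspace{2mm}
\State Let $s$ be the largest integer with $q\binom sk\le\frac14$, and let $b=\lceil 64\,\bar m\ln\bar m\rceil$.
\State Draw $b$ colored bundles $(B,c)$, with $B$ a uniform $s$-subset of $V$ and $c$ a uniform map, all independently.
\State Submit the queries of all the colored bundles in one batch.
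\State \textbf{Return} the collection $\hat E$ of reported sets.
\end{algorithmic}
\end{algorithm}

Say that $(B,c)$ \emph{isolates} a hyperedge $h$ if $h$ is the only hyperedge contained in $B$ and the vertices of $h$ have distinct colors. The analysis has two steps:
\begin{enumerate}
\item With high probability, every hyperedge is isolated by some colored bundle (Section~\ref{ssec:bundles}).
\item Isolated hyperedges are always reported, and only hyperedges are ever reported (Section~\ref{ssec:location}).
\end{enumerate}

\subsection{Bundles of Tests}\label{ssec:bundles}

A bundle contains a given $k$-set with probability $p=\binom sk/\binom nk$. We have $s<n$ because $\bar m>\frac14$, and $s\ge 2k-1$ because $\binom{2k-1}{k}\le4^{k-1}$ and $q\le4^{-k}$. The maximality of $s$ then gives $q\binom sk=\bigl(1-\frac{k}{s+1}\bigr)q\binom{s+1}{k}\ge\frac18$, so
\begin{equation}\label{eq:p}
\frac1{8\bar m}\le p\le\frac1{4\bar m}.
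\end{equation}

\begin{lemma}\label{lem:bundles}
Under the hypotheses of Theorem~\ref{thm:main}, with probability at least $1-1/\bar m$ every hyperedge of $G$ is isolated by one of the $b$ colored bundles.
\end{lemma}

\begin{proof}
Put $\lambda=4\ln\bar m$, so that $bp/2\ge\lambda$ by~\eqref{eq:p}. Fix a $k$-set $h$. For each $k$-set $f\ne h$ let $w_f=\Pr[f\subseteq B\mid h\subseteq B]$, where $B$ is a uniform $s$-subset of $V$. Then
\begin{equation}\label{eq:weights}
\sum_{f\ne h}w_f=\binom sk-1\le\frac1{4q}
\qquad\text{and}\qquad
w_f\le\frac{s-k}{n-k}\le p^{1/k}\le\frac1\lambda .
\end{equation}
The sum counts the $k$-subsets of $B$ other than $h$. The three bounds on $w_f$ use, in order, that $f$ has a vertex outside $h$, that $p=\prod_{i=0}^{k-1}\frac{s-i}{n-i}$, and~\eqref{eq:sparsity} with~\eqref{eq:p}.

First fix a hypergraph $G$ with $h\in E$. Let $\sigma$ be the probability that $B$ contains no other hyperedge, given $h\subseteq B$. By the union bound, $\sigma\ge1-W$, where $W=\sum_{f\in E\setminus\{h\}}w_f$. Independently of $B$, the vertices of $h$ get distinct colors with probability at least $1-\binom k2/k^2\ge\frac12$. Each colored bundle thus isolates $h$ with probability at least $p\sigma/2$, and
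\[
\Pr[h\text{ is never isolated}\mid G]\le(1-p\sigma/2)^b\le e^{-\lambda\sigma}\le e^{-\lambda}e^{\lambda W}.
\]

Now average over $G$. Given $h\in E$, each $f\ne h$ is still a hyperedge independently with probability $q$. Using~\eqref{eq:weights} and the inequality $e^x-1\le2x$ for $0\le x\le1$, we get
\begin{align*}
\Pr[h\text{ is never isolated}\mid h\in E]
&\le e^{-\lambda}\prod_{f\ne h}\Bigl(1+q\bigl(e^{\lambda w_f}-1\bigr)\Bigr)\\
&\le\exp\Bigl(-\lambda+2\lambda q\sum_{f\ne h}w_f\Bigr)\le e^{-\lambda/2}=\bar m^{-2}.
\end{align*}
The expected number of hyperedges that are never isolated is therefore at most $\binom nk q\,\bar m^{-2}=1/\bar m$, and this bounds the probability that there is one.
\end{proof}

\subsection{Location Test}\label{ssec:location}

The second step is deterministic.

\begin{lemma}\label{lem:location}
For every $k$-uniform hypergraph $G$ and every colored bundle $(B,c)$:
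\begin{enumerate}
\item if $(B,c)$ isolates a hyperedge $h$, then it reports $h$;
\item if $(B,c)$ reports a set, then that set is a hyperedge of $G$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $(B,c)$ isolates $h$. Then $Q(a,j,\beta)$ is negative exactly when $h$ has a vertex of color $a$ whose $j$-th bit is $\beta$. So each of the $k$ colors on $h$ spells the vertex of $h$ that carries it, and the other colors spell nothing. This proves the first claim.

For the second, suppose that $k$ colors spell a word. Some query is then positive, so $B$ contains at least one hyperedge. Fix such a hyperedge $h$. If $a$ spells $x$, then for every $j$ the negative query $Q(a,j,x_j)$ omits a vertex of $h$, that is,
\begin{equation}\label{eq:witness}
h\text{ has a vertex of color }a\text{ whose $j$-th bit is }x_j.
\end{equation}
In particular, all $k$ spelling colors occur on $h$. Since $|h|=k$, each occurs exactly once. The vertex in~\eqref{eq:witness} is therefore the same for all $j$, and it equals $x$. Hence the reported set is $h$.
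\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:main}}]
By Lemma~\ref{lem:location}, $\hat E$ is a subset of $E$ that includes every isolated hyperedge. By Lemma~\ref{lem:bundles}, it follows that $\hat E=E$ with probability at least $1-1/\bar m$.

The algorithm makes $2k^2\ell b=O(k^2\bar m\log\bar m\log n)$ queries, all chosen in advance. One pass over the $2k^2\ell$ answers of a colored bundle determines its report. To discard repeated reports, sort the $k$ words of each report and insert their concatenation into a binary trie. This also takes $O(k^2\ell)$ time per bundle, so the decoding time is $O(k^2\ell b)=O(k^2\bar m\log\bar m\log n)$.
\end{proof}

\section{OPEN PROBLEMS}

Austhof, Reyzin and Tani asked whether their sparsity assumption can be relaxed and whether logarithmic factors can be saved in the decoding time. Theorem~\ref{thm:main} shows that both are possible. The remaining factor $\log\bar m$ is the coupon-collector cost of isolating every hyperedge. We do not know whether it can be removed from both bounds while keeping their dependence on $k$ polynomial. It would also be interesting to find an equally short argument for noisy answers, since Lemma~\ref{lem:location} relies on every answer being correct.

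\end{document}
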